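# ON LOCATING A MAXIMUM FROM RANKINGS IN GROUPS OF LIMITED SIZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The signed Kiefer-Wolfowitz process searches for the best level of a controlled variable when responses can be ordered but not measured. It ranks them two at a time. We study all sequential procedures that rank $k$ fresh responses at a time, without assuming that the response distributions are stochastically ordered.

For two treatments and any fixed $k$, no criterion that increases strictly under stochastic dominance can always be decided from the rankings. For the median the exact limit is found. The larger median of two continuous distributions is identified whenever their distribution functions differ at the pooled median by more than $\tan\{\pi/(4\lfloor k/2\rfloor+4)\}$. At this value identification can fail.

The main result concerns the point at which a given quantile of the response is greatest. After $n$ steps its minimax root mean square error is of the exact order
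$$(nk)^{-(p-1)/(2p)}+\{k\min(k,\log n)\}^{-s/2}.$$
Here the dimension is fixed, the distribution function has $p\ge2$ bounded derivatives in the controlled variable, and its gradient has $s\ge1$ bounded derivatives in the quantile level. Two-sided slope bounds are assumed, the constant defining the class is sufficiently large, and $n$ exceeds a constant multiple of $\log k$. A modification of the Kiefer-Wolfowitz process attains this order.

## CHAPTER 1. INTRODUCTION AND REVIEW OF LITERATURE

### 1.1 Introduction

Many responses, such as the health of an animal, can be put in order but have no natural numerical scale. Let $x$ be a controlled variable, and let the response $Y(x)$ have distribution function $F(\cdot|x)$. To find the best $x$, Wilde [21] proposed, and Johnson [9] developed, a signed form of the Kiefer-Wolfowitz (K-W) process [10]:
$$X_{t+1}=X_t+a_tc_t^{-1}\operatorname{sgn}\{Y(X_t+c_t)-Y(X_t-c_t)\}.$$
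Johnson also allowed the number of observations per step to grow, and examined how steps can be traded for observations.

When the distributions are stochastically ordered, the meaning of "best" is clear. When $x$ also changes the spread or shape of the response, a choice must be made. Johnson describes the target as a point that wins at least half of its untied comparisons with every other point, but such a point need not exist. The maximizer of the mean depends on how the responses are scored. The maximizer of a quantile does not, and is therefore a natural target for an ordinal experiment.

We ask whether this target, or any other, can be found by the signed process or by any procedure using information of the same kind.

**Definition:** An $(n,k)$ *procedure* has $n$ steps. On each step it selects $k$ levels of $x$, not necessarily distinct, using the earlier records and independent randomization. A fresh, independent response is generated at each level, and only the permutation that orders these $k$ responses is recorded.

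Responses from different steps are never compared. This is the situation when specimens cannot be kept, or when each step has its own judge with an unknown scale. The signed process has $k=2$, however many pairs are averaged before $X_t$ is moved.

### 1.2 Summary of Literature

For numerical responses, Fabian [7] accelerated the K-W process by differences of higher order. Chen [4] and Polyak and Tsybakov [13] established the optimal exponent $(p-1)/(2p)$ for a regression function of smoothness $p$.

Jamieson, Nowak and Recht [8] and Saha, Koren and Mansour [15] obtained rates for optimization from noisy comparisons. They assume that the better point is the more likely winner of each comparison. Ye [23] analyzed a rank-based method for stochastic objectives. Chen, Scheinberg and Xiong [5] studied which first-order information is identifiable under specified comparison models. Szörényi et al. [17] optimized quantiles of ordinal responses, all of which can be compared with one another. We know of no earlier determination of the attainable accuracy as a function of the group size.

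Steinhaus and Trybuła [16] showed that winning a pairwise comparison is not a transitive relation. Lumley and Gillen [11] related transitive two-sample tests to real-valued summaries. Chambers [2] characterized quantiles by monotonicity, covariance under changes of scale, and a continuity condition. Ranking probabilities are iterated integrals of a monotone path, and Chang, Duffield, Ni and Xu [3] reconstruct such a path as the order of the integrals increases.

Several of our tools come from other subjects. The cancellation in Lemma (2.1) is that of Uhrig's pulse sequence in quantum control [19]. Its proof follows Yang and Liu [22], and time-dependent coefficients were treated by Pasini and Uhrig [12]. We apply it here to rankings.

A rate of the form $\{k\min(k,\log n)\}^{-1/2}$ occurs in the estimation of binomial mixtures; see Tian, Kong and Valiant [18] and Vinayak et al. [20]. The idea of bounding Bernstein coefficients also appears in [20]. A binomial mixture is linear in the unknown distribution, whereas a ranking is not, so matching moments does not give a lower bound here. Our logarithmic lower bound is related to those for normal deconvolution [1] and for reconstructing a string of probabilities [14].

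### 1.3 Summary of Results

Chapter 2 treats two continuous distributions, with no smoothness assumption. It gives the exact resolution of rankings for the median, and shows that no other strictly monotone criterion avoids the failure of identification.

Chapter 3 defines a smooth class of response families and a ranked K-W process, and bounds the error of this process. Chapter 4 proves a matching lower bound for all $(n,k)$ procedures. Together they give the main result, Corollary (4.1). Under its conditions, ranking in groups costs nothing in the order of the error exactly when $k$ is at least of order $(nk)^{(p-1)/(ps)}/\log(nk)$.

Chapter 5 contains two examples. Throughout, $k\ge2$.

## CHAPTER 2. WHAT RANKINGS OF SIZE $k$ DETERMINE

### 2.1 Densities with Identical Rankings

If independent responses on $(0,1)$ have densities $f_1,\dots,f_k$, then
$$P(Y_1<\dots<Y_k)=\int_{0<y_1<\dots<y_k<1}\prod_{i=1}^k f_i(y_i)\,dy. \tag{2.1}$$
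Define $t=t(y)\in(0,\pi)$ by $y=(1-\cos t)/2$.

**Lemma (2.1):** Let $D\ge0$ and $m>(D+1)k$ be integers. Let $g$ be a bounded, measurable, odd function with $g(t+\pi/m)=-g(t)$. Let
$$f_i(y)=P_i(y)+a_i\,g(t(y)),$$
where the $P_i$ are polynomials of degree at most $D$ and the $a_i$ are real. Then the integral in (2.1) is unchanged when $g$ is replaced by $-g$.

*Proof:* Expand the product. We must show that every term with an odd number of factors $g$ vanishes. The Fourier series of $g$ contains only the functions $\sin(rmt)$ with $r$ odd. Each term is continuous in the $L^1$ norms of its factors, so we may suppose that this series is finite.

A term equals $I_k(\pi)$, where
$$I_0=1,\qquad I_j(t)=\int_0^t I_{j-1}(\tau)h_j(\tau)\,d\tau .$$
Here $h_j$ is either the odd function $\frac12P_j(y(\tau))\sin\tau$ or the even function $\frac12a_jg(\tau)\sin\tau$. Let $n_j$ count the factors of the second kind among $h_1,\dots,h_j$.

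We claim that $I_j$ is a trigonometric polynomial, even or odd according as $n_j$ is even or odd, whose frequencies have the form
$$rm+l,\qquad r\equiv n_j \pmod 2,\qquad |l|\le(D+1)j .$$
Suppose this holds for $j-1$. The integrand $I_{j-1}h_j$ then has frequencies of the stated form.

If $n_j$ is even, the integrand is odd and has no constant term. Its integral is an even trigonometric polynomial, and the constant of integration has the permitted frequency zero.

If $n_j$ is odd, the integrand is even. It has no constant term, because $|rm+l|\ge m-(D+1)k>0$. Its integral is a sum of sines with the same frequencies.

This proves the claim. When $n_k$ is odd, $I_k$ is a sum of sines of integer frequency, so $I_k(\pi)=0$. ∎

### 2.2 The Exact Resolution for the Median

Call two continuous distributions $F$ and $G$ *$k$-tied* if, for every assignment of $k$ units to the two treatments, interchanging $F$ and $G$ leaves the law of the ranking unchanged. By induction on the steps, the whole record of any $(n,k)$ procedure then has the same law under $(F,G)$ as under $(G,F)$.

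Let $y_0$ be a median of $H=(F+G)/2$, and put
$$\Delta(F,G)=F(y_0)-G(y_0).$$
This does not depend on the choice of $y_0$. We have $F(y_0)=(1+\Delta)/2$ and $G(y_0)=(1-\Delta)/2$, so $G$ has the larger median when $\Delta>0$.

**Theorem (2.1):** Let $\Delta_k=\tan\{\pi/(4\lfloor k/2\rfloor+4)\}$.

a. For each $\Delta\in[0,\Delta_k]$ there is a $k$-tied pair with $\Delta(F,G)=\Delta$.

b. There is a statistic $S$, computed from one ranking of $k$ randomly assigned units, such that $|ES-\Delta(F,G)|\le\Delta_k$ for all continuous $F$ and $G$.

Hence, whenever $|\Delta(F,G)|>\Delta_k$, the sign of the average of $S$ over repeated steps eventually identifies the larger median, with probability one. The constant $\Delta_k$ cannot be reduced by any procedure.

*Proof:* Put $m=2\lfloor k/2\rfloor+2>k$ and $g(t)=\operatorname{sgn}\sin(mt)$. If $P$ is a polynomial of degree at most $m-2$, then $P(y(t))\sin t$ is a sine polynomial of degree less than $m$. Therefore
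$$\int_0^1P(y)g(t(y))\,dy=0. \tag{2.2}$$
With $\beta=\pi/m$ we have
$$\cos j\beta-\cos(j+1)\beta=\tan(\beta/2)\{\sin j\beta+\sin(j+1)\beta\}.$$
The following sum thus telescopes:
$$2\int_0^{1/2}g(t(y))\,dy=\sum_{j=0}^{m/2-1}(-1)^j\{\cos j\beta-\cos(j+1)\beta\}=\pm\Delta_k. \tag{2.3}$$

Case (a): For $|a|\le1$, the functions $1\pm ag(t(y))$ are densities on $(0,1)$ by (2.2). They are $k$-tied by Lemma (2.1) with $D=0$. Their pooled median is $1/2$, and (2.3) shows that $\Delta$ takes every value in $[-\Delta_k,\Delta_k]$ as $a$ varies.

Case (b): We use the classical interpolation argument for best $L^1$ approximation. Let $P$, of degree at most $m-3\le k-1$, interpolate $\operatorname{sgn}(u-\frac12)$ at the $m-2$ points
$$(1-\cos j\beta)/2,\qquad 0<j<m,\quad j\ne m/2 .$$
By symmetry $P(\frac12)=0$. Rolle's theorem gives $m/2-2$ zeros of $P'$ on each side of $\frac12$, and the nonzero polynomial $P'$ can have no more. On either side of $\frac12$, the error $\operatorname{sgn}(u-\frac12)-P(u)$ therefore vanishes only at the interpolation points, and these zeros are simple. The error also changes sign at $\frac12$. Its sign is thus $\pm g(t(u))$, and (2.2) and (2.3) give
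$$\int_0^1|\operatorname{sgn}(u-\tfrac12)-P(u)|\,du=\Delta_k .$$

Give the units independent fair labels $\epsilon_i=\pm1$, with $+1$ meaning $G$. The variables $U_i=H(Y_i)$ are independent and uniform, and $\Delta=E\,\epsilon_1\operatorname{sgn}(U_1-\frac12)$. Write
$$P(u)=\sum_j\alpha_j\binom{k-1}{j}u^j(1-u)^{k-1-j}.$$
Let $R$ be the number of units ranked below the first, and put $S=\epsilon_1\alpha_R$. Given $(\epsilon_1,U_1)$, the count $R$ is binomial $(k-1,U_1)$. Hence $ES=E\,\epsilon_1P(U_1)$, and (b) follows. ∎

### 2.3 Other Criteria

One might hope to avoid the difficulty by replacing the median with another criterion. Let $\mathcal G$ be the set of distribution functions that map $[0,1]$ continuously and strictly increasingly onto itself.

**Theorem (2.2):** For every $k$ and every $F_0\in\mathcal G$ there is a finite sequence $F_0,F_1,\dots,F_J$ in $\mathcal G$ whose consecutive members are $k$-tied, and for which $F_J<F_0$ throughout $(0,1)$.

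Consequently, let $T$ be any real function on $\mathcal G$ such that $T(G)>T(F)$ whenever $G<F$ on $(0,1)$. Then the sign of $T(G)-T(F)$ is not a function of the laws of the rankings of size $k$ drawn from $F$ and $G$.

*Proof:* For $m>k$ put
$$W_m(y)=\int_0^y\sin(mt(v))\,dv,\qquad A_m(y)=y+\tfrac12W_m(y),\qquad B_m(y)=y-\tfrac12W_m(y).$$
Then $A_m$ and $B_m$ belong to $\mathcal G$, and they are $k$-tied by Lemma (2.1). Let $R_m=B_m\circ A_m^{-1}$. For any $F\in\mathcal G$, the pair $(F,R_m\circ F)$ is obtained from $(A_m,B_m)$ by a common increasing change of scale, and so is $k$-tied. Since being tied is symmetric, the same is true of $(F,R_m^{-1}\circ F)$. It is therefore enough to find, in the group $\Gamma$ generated by the $R_m$, a map lying strictly below the identity on $(0,1)$.

The fixed points of $R_m$ are the zeros of $W_m$. No $y\in(0,1)$ is a zero of every $W_m$ with $m>k$, for otherwise the function $1\{\tau<t(y)\}\sin\tau$ on $(0,\pi)$ would have a finite sine series. The supremum of an orbit is a common fixed point, so every orbit of $\Gamma$ in $(0,1)$ has supremum 1.

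Take $R=R_m$ with $m$ even. Then $W_m>0$ near both ends of $(0,1)$, so $R(u)<u$ there. If $R$ has no interior fixed point, we are finished. Otherwise let $\alpha$ and $\beta$ be the least and greatest such points. Choose $S\in\Gamma$ with $S(\alpha)>\beta$, and put
$$\tilde R=S\circ R\circ S^{-1},\qquad \alpha'=S(\alpha),\qquad \beta'=S(\beta).$$
Then $\tilde R(u)<u$ for $u\in(0,1)$ outside $[\alpha',\beta']$.

The iterates $R^j(\beta')$ decrease to $\beta$, so we may fix $j\ge1$ with $R^j(\beta')<\alpha'$. The iterates of this point under $\tilde R$ decrease to zero, so we may fix $l\ge1$ with $\tilde R^lR^j(\beta')<\alpha$. For $u\in[\alpha,\beta']$, monotonicity gives $\tilde R^lR^j(u)<\alpha\le u$. For any other $u\in(0,1)$, both $R^j(u)<u$ and $\tilde R^l(u)<u$, so again $\tilde R^lR^j(u)<u$. This proves the first assertion.

If the rankings determined the sign of $T(G)-T(F)$, this sign would equal its own negative for every tied pair. We would then have $T(F_J)=T(F_0)$, a contradiction. ∎

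## CHAPTER 3. THE RANKED KIEFER-WOLFOWITZ PROCESS

### 3.1 The Class of Responses

Fix a dimension $d$, a quantile level $q\in(0,1)$, integers $p\ge2$ and $s\ge1$, and a number $L\ge1$. The variable $x$ ranges over $\mathcal X=\{x\in\mathbb R^d:\|x\|\le2\}$.

A *family* consists of distribution functions $F(\cdot|x)$, each mapping the same open interval $\mathcal Y$ continuously and strictly increasingly onto $(0,1)$. Let $Q(\cdot|x)$ be the inverse, and put
$$M(x)=Q(q|x),\qquad \gamma(u,x)=-\nabla_xF(y|x)\big|_{y=Q(u|x)} .$$
When there is a smooth positive density, $\gamma(u,x)$ is $\nabla_xQ(u|x)$ multiplied by the density at that quantile.

**Definition (3.1):** The class $\mathcal F$ consists of the families such that

a. for every $y$, the partial derivatives of $F(y|\cdot)$ of orders $1,\dots,p$ are continuous and bounded by $L$;

b. for every $x$, the components of $\gamma(\cdot,x)$ have continuous derivatives of orders $1,\dots,s$, bounded by $L$, on $[q/2,(1+q)/2]$;

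c. there is a $\theta$ with $\|\theta\|\le1$ such that, for all $x\in\mathcal X$,
$$\langle\gamma(q,x),\theta-x\rangle\ge\|x-\theta\|^2/L,\qquad \|\gamma(q,x)\|\le L\|x-\theta\| .$$

These conditions are unaffected by a continuous, strictly increasing change of the response scale. Condition (c) is the usual pair of slope bounds, written in ordinal terms. It implies that a small move from $x\ne\theta$ toward $\theta$ strictly increases the continuous function $M$. Hence $\theta$ is the unique maximizer of $M$.

The minimax error is
$$r(n,k)=\inf\ \sup_{F\in\mathcal F}\ (E\|\hat\theta-\theta\|^2)^{1/2},$$
the infimum being over all $(n,k)$ procedures and estimators $\hat\theta$. From now on $C$, $c_0$, $c_1$ and the constants implied by $O(\cdot)$ are positive and depend only on $d,q,p,s,L$. The values of $C$ and $c_0$ may change from line to line.

### 3.2 Weights for the Order Statistics

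A sample quantile of $k$ observations wanders over quantile levels by about $k^{-1/2}$. We shall obtain finer resolution from a signed combination of order statistics.

Let $b_j(u)=\binom Nju^j(1-u)^{N-j}$ for $0\le j\le N$. Then $(N+1)b_j$ is the density of the $(j+1)$th smallest of $N+1$ uniform variables. In this section $\|\cdot\|$ is the norm of $L^2(0,1)$. We need the following known result.

**Theorem (Derriennic [6]):** The Legendre polynomial on $[0,1]$ of degree $l\le N$ is an eigenfunction of the operator $\mathcal Mf=(N+1)\sum_jb_j\int_0^1b_jf$, with eigenvalue
$$\mu_l=\prod_{i=1}^l\frac{N+1-i}{N+1+i}.$$

**Lemma (3.1):** Let $m$ be a positive odd integer with $(2s+2)m\le N/2$. There are weights $\omega_0,\dots,\omega_N$ such that, with $K=(N+1)\sum_j\omega_jb_j$,

a. $\int_0^1K=1$, and $\int_0^1K(u)(u-q)^l\,du=0$ for $0<l<s$;

b. $|K(u)|\le Cm(1+m|u-q|)^{-s-3}$ on $[0,1]$;

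c. $\sum_j|\omega_j|(1+m|j/N-q|)\le\Omega$, where $\Omega=C\exp(Cm^2/N)$.

The constants here depend only on $s$ and $q$.

*Proof:* Write $v=u-q$. Let $T_m$ be the Chebyshev polynomial, and consider the kernel of Jackson type
$$J(v)=\{T_m(v)/(mv)\}^{2s+2}.$$
Since $m$ is odd, $J$ is a polynomial and $|T_m(\sin\alpha)|=|\sin m\alpha|$. Hence $0\le J\le\min(1,|mv|^{-2s-2})$ for $|v|\le1$, and $J\ge(2/\pi)^{2s+2}$ for $|mv|\le1$.

The matrix with entries $\int_0^1(mv)^{i+l}mJ(v)\,du$, $0\le i,l<s$, therefore dominates a fixed multiple of the positive definite matrix with entries $\int_{-q}^{1-q}z^{i+l}dz$. Its inverse is bounded. Thus there are bounded coefficients $g_i$ for which
$$K(u)=mJ(v)\sum_{i<s}g_i(mv)^i$$
satisfies (a), and (b) follows. With $D=(2s+2)m$, the degree of $K$ is at most $D-2$. Its expansion in the basis $b_j$ defines the $\omega_j$.

To prove (c), let $P=\sum_j\alpha_jb_j$ be any polynomial of degree at most $D$. Let $P^*$ be the polynomial of the same degree with $\mathcal MP^*=P$. Then $\alpha_j=(N+1)\int b_jP^*$, and so
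$$\frac1{N+1}\sum_j\alpha_j^2=\langle\mathcal MP^*,P^*\rangle\le\mu_D^{-1}\|P\|^2\le e^{4D^2/N}\|P\|^2 . \tag{3.1}$$
The last inequality uses $D\le N/2$.

Define the operators $\mathcal D=u(1-u)\,d/du$ and $\mathcal A=v+\mathcal D/N$. Each raises the degree by at most one. Since $\mathcal Db_j=(j-Nu)b_j$, we have
$$\mathcal Ab_j=(j/N-q)b_j .$$
Legendre's equation gives $\int u(1-u)P'^2\le D(D+1)\|P\|^2$, and hence $\|\mathcal DP\|\le D\|P\|$. Also
$$\mathcal A^2K=v^2K+\{2\mathcal D(vK)-u(1-u)K\}/N+\mathcal D^2K/N^2 .$$
By (b), $\|v^lK\|\le Cm^{1/2-l}$ for $l=0,1,2$. It follows that
$$m^2\|\mathcal A^2K\|\le Cm^{1/2}(1+m^2/N)^2 .$$

Put $z_j=m|j/N-q|$. Applying (3.1) to $K$ and to $m^2\mathcal A^2K$, we obtain
$$(N+1)\sum_j\omega_j^2(1+z_j)^4\le Cm\exp(Cm^2/N).$$
Since $\sum_j(1+z_j)^{-2}\le2+2N/m\le4N/m$, the Cauchy-Schwarz inequality gives (c). ∎

### 3.3 Definition of the Process

Put
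$$\nu=\lfloor k/(dp+1)\rfloor,\qquad N=\nu-1,\qquad \lambda=\min(k,\log n),\qquad c=p^{-1}(nk)^{-1/(2p)},$$
and suppose that $n\ge3$. Let $m$ be the least odd integer not smaller than $c_1(k\lambda)^{1/2}$. Then $m\le c_1k+2$ and $m^2\le2c_1^2k\log n+8$. We can therefore fix $c_1$ so small, and $k_0$ so large, that for $k\ge k_0$ Lemma (3.1) applies and
$$\Omega^2\le Cn^\varepsilon,\qquad \varepsilon=1/(2p+14s). \tag{3.2}$$
Note also that $m\ge c_1k^{1/2}$.

Let $\pi_0,\dots,\pi_{p-1}$ be the coefficients for which $\sum_l\pi_lP(l)=P'(0)$ for every polynomial $P$ of degree less than $p$. Let $e_1,\dots,e_d$ be the coordinate vectors.

**Definition (3.2):** At a point $x$ of the unit ball, take $\nu$ reference responses $Y_{(0)}<\dots<Y_{(N)}$. For each $i\le d$ and $0\le l<p$, take $\nu$ further responses at $x+lce_i$, with empirical distribution function $\hat G_{il}$. Any remaining units are ignored. Define the vector $Z(x)$ by
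$$Z_i(x)=-c^{-1}\sum_l\pi_l\sum_j\omega_j\hat G_{il}(Y_{(j)}).$$
The *ranked K-W process* starts at $X_0=0$ and is given by
$$X_{t+1}=\Pi\{X_t+a_tZ(X_t)\},\qquad a_t=\frac{2L}{8L^4+(t-\lfloor n/2\rfloor)_+},\qquad 0\le t<n,$$
where $\Pi$ is projection on the unit ball.

Each $\hat G_{il}(Y_{(j)})$ can be read from the ranking, so this is an $(n,k)$ procedure.

### 3.4 Mean Square Error

**Lemma (3.2):** For $k\ge k_0$, uniformly over $\mathcal F$ and $\|x\|\le1$, we have $\|EZ(x)-\gamma(q,x)\|\le B$ and $E\|Z(x)-EZ(x)\|^2\le V$, where
$$B=C(m^{-s}+c^{p-1}),\qquad V=\frac{C}{kc^2}\{1+\Omega^2(k^{-1/3}+c)\}+C\Omega^2c^{2p-2}.$$

*Proof:* The variables $U_j=F(Y_{(j)}|x)$ are uniform order statistics. By condition (a) and Taylor's formula,
$$E(Z_i\mid\text{reference})=\sum_j\omega_j\{\gamma_i(U_j,x)+\xi_i(U_j)\}, \tag{3.3}$$
where $\xi_i$ is a nonrandom function bounded by $Cc^{p-1}$. Hence $EZ_i=\int K(\gamma_i+\xi_i)$.

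The function $\gamma_i(\cdot,x)$ differs from its Taylor polynomial of degree $s-1$ at $q$ by at most $C|u-q|^s$ on all of $(0,1)$. This follows from condition (b) near $q$, and from $|\gamma_i|\le L$ elsewhere. Parts (a) and (b) of Lemma (3.1) now give the bound $B$.

In the same way $|\gamma_i(u,x)-\gamma_i(q,x)|\le C|u-q|$. Moreover $\sum\omega_j=1$, and
$$\{E(U_j-q)^2\}^{1/2}\le|j/N-q|+Ck^{-1/2}.$$
By Minkowski's inequality, Lemma (3.1)(c), and $m\ge c_1k^{1/2}$, the variance of (3.3) is at most $C\Omega^2(k^{-1}+c^{2p-2})$. This is within the stated bound $V$.

It remains to bound the expected conditional variance. The sum $\sum_j\omega_j\hat G_{il}(Y_{(j)})$ is an average of $\nu$ conditionally independent scores
$$A(R)=\sum_{j\ge R}\omega_j,$$
where $R$ counts the reference responses below a response $Y'$ taken at $x+lce_i$. Apply Lemma (3.1)(c) to this sum if $R/N>q$, and to the complementary sum otherwise. This gives
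$$|A(R)|\le1+\frac{\Omega}{1+m|R/N-q|}.$$

The distribution function of $U=F(Y'|x)$ is within $Lpc$ of the uniform one. Given $U$, the count $R$ is binomial $(\nu,U)$, so $E(R/N-U)^2\le C/k$. With $w=k^{-1/3}$, Chebyshev's inequality gives
$$P(|R/N-q|\le w)\le P(|U-q|\le2w)+\frac C{kw^2}\le C(k^{-1/3}+c).$$
Outside this event, $(1+m|R/N-q|)^{-2}\le Ck^{-1/3}$. Thus
$$EA(R)^2\le C\{1+\Omega^2(k^{-1/3}+c)\}.$$
The expected conditional variance of $Z_i$ is at most $C/(kc^2)$ times this bound. ∎

The factor $k^{-1/3}+c$ is essential to the next proof. Although the weights may be large, few responses fall where they receive a large score.

**Theorem (3.1):** If $k\ge2$ and $n\ge8L^4\log k$, then
$$r(n,k)\le C\left[(nk)^{-(p-1)/(2p)}+\{k\min(k,\log n)\}^{-s/2}\right].$$
For $k\ge k_0$ the bound is attained by the last point $X_n$ of the ranked K-W process.

*Proof:* For $k<k_0$ the estimator $\hat\theta=0$ suffices. Let $k\ge k_0$, and put $v_t=E\|X_t-\theta\|^2$. Projection does not increase the distance to $\theta$. Condition (c) and Lemma (3.2) therefore give
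$$v_{t+1}\le v_t-2a_tv_t/L+2a_tBv_t^{1/2}+a_t^2(2L^2v_t+2B^2+V).$$
Using $2Bv_t^{1/2}\le v_t/(2L)+2LB^2$ and $a_t\le1/(4L^3)$, we obtain
$$v_{t+1}\le(1-a_t/L)v_t+3a_tLB^2+a_t^2V .$$
Hence $w_t=(v_t-3L^2B^2)_+$ satisfies $w_{t+1}\le(1-a_t/L)w_t+a_t^2V$.

Let $n_1=\lfloor n/2\rfloor$. The steps with constant gain give $w_{n_1}\le Ce^{-n/(8L^4)}+V\le C/k+V$. For $t\ge n_1$, put $\tau=8L^4+t-n_1$. Since $\tau(\tau-2)\le(\tau-1)^2$,
$$\tau^2w_{t+1}\le(\tau-1)^2w_t+4L^2V .$$
Summation yields
$$v_n\le C\{B^2+V/n+1/(n^2k)\}.$$

Write $\rho=(nk)^{-(p-1)/(2p)}$. Both $c^{2p-2}$ and $1/(nkc^2)$ are constant multiples of $\rho^2$. Thus $B^2\le C\{\rho^2+(k\lambda)^{-s}\}$, and $1/(n^2k)\le\rho^2$. By (3.2), $\Omega^2c$ and $\Omega^2/n$ are bounded, so
$$V/n\le C\rho^2(1+n^\varepsilon k^{-1/3}).$$

Case I: $k\ge n^{3\varepsilon}$. Then $V/n\le C\rho^2$.

Case II: $k<n^{3\varepsilon}$. Since $(6s+1)\varepsilon\le1/2$,
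$$\rho^2n^\varepsilon\le n^{\varepsilon-1/2}\le n^{-6s\varepsilon}\le k^{-2s}\le(k\lambda)^{-s}.$$

In either case $v_n\le C\{\rho^2+(k\lambda)^{-s}\}$. ∎

## CHAPTER 4. LOWER BOUNDS AND THE MINIMAX RATE

### 4.1 Perturbations of Two Fixed Families

We shall perturb the normal family
$$F_0(y|x)=\Phi(y+\|x\|^2/2),\qquad \mathcal Y=\mathbb R, \tag{4.1}$$
and the polynomial family
$$F_0(y|x)=y+b\|x\|^2y(1-y),\qquad \mathcal Y=(0,1). \tag{4.2}$$
Write $y_q=Q_0(q|0)$, and let $\phi$ be the standard normal density.

For (4.1), $\gamma_0(q,x)=-\phi(y_q)x$. For (4.2), $\gamma_0(q,x)=-2bM_0(1-M_0)x$, where $M_0=q+O(b)$ and $\nabla M_0=O(b)$. The Jacobian of the latter field is $-2b\{q(1-q)I+O(b)\}$. Fix $b\in(0,1/8]$ sufficiently small. Then there is a $\kappa>0$ such that, for both families, the symmetric part of the Jacobian of $\gamma_0(q,\cdot)$ is at most $-2\kappa I$ on $\mathcal X$.

Let $\mathcal Y_0\subset\mathcal Y$ be a compact interval whose interior contains $Q_0(u|x)$ for all $x\in\mathcal X$ and $q/2\le u\le(1+q)/2$. The constants in this section and the next do not depend on $L$.

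**Lemma (4.1):** There are positive constants $\eta_0$, $L_0$ and $c_0$ with the following property. Let $F=F_0+\Xi$ be a family, with $\Xi$ smooth, such that

a. $|\partial_x^\alpha\Xi|\le\eta_0$ on $\mathcal Y\times\mathcal X$ for $|\alpha|\le p$;

b. $|\partial_y^j\partial_x^\alpha\Xi|\le\eta_0$ on $\mathcal Y_0\times\mathcal X$ for $j\le s$ and $|\alpha|\le1$;

c. $\Xi(\cdot|0)=0$ and $-\nabla_x\Xi(y_q|0)=\delta e_1$.

Then $F\in\mathcal F$ whenever $L\ge L_0$, and the first coordinate of $\theta$ satisfies $\delta\theta_1\ge c_0\delta^2$.

*Proof:* For small $\eta_0$ the density of $F$ is bounded below on $\mathcal Y_0$. The quantiles at levels in $[q/2,(1+q)/2]$ lie in $\mathcal Y_0$ and are within $O(\eta_0)$ of those of $F_0$. Condition (a) of Definition (3.1) is immediate. Differentiation of the inverse function bounds the first $s$ derivatives of $Q(\cdot|x)$ at these levels, and the chain rule gives condition (b).

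The Jacobian of $\gamma(q,\cdot)$ is
$$-\nabla_x^2F+(\partial_y\nabla_xF)(\nabla_xF)^T/\partial_yF,\qquad\text{evaluated at } y=M(x).$$
It differs from that of $\gamma_0(q,\cdot)$ by $O(\eta_0)$. For small $\eta_0$ it is bounded, and its symmetric part is at most $-\kappa I$.

Now $\gamma(q,0)=\delta e_1$, and we may suppose $|\delta|\le\eta_0<\kappa$. The field $\gamma(q,\cdot)$ then points inward on the unit sphere, so by Brouwer's theorem it has a zero $\theta$ in the unit ball. Condition (c) follows from the bounds on the Jacobian. At $x=0$ these bounds give $\delta\theta_1\ge\kappa\|\theta\|^2$ and $|\delta|\le C\|\theta\|$, which prove the last assertion. ∎

### 4.2 Three Lower Bounds

**Theorem (4.1):** Let $L\ge L_0$, $n\ge2$ and $k\ge2$. Then

a. $r(n,k)\ge c_0k^{-s}$;

b. $r(n,k)\ge c_0(k\log n)^{-s/2}$, even if all numerical differences between responses of the same step are recorded;

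c. $r(n,k)\ge c_0(nk)^{-(p-1)/(2p)}$, even if the responses themselves are recorded.

*Proof:* In each case we construct two families $F_\pm$ satisfying Lemma (4.1) with opposite values of $\delta$. We show that, for every procedure, the two laws of the record are within $1/2$ in total variation. Under one of them $\hat\theta_1$ then fails to have the sign of $\theta_1$ with probability at least $1/4$, so that $r(n,k)\ge c_0|\delta|$. Below, $\eta$ is a sufficiently small constant and $m_0$ a sufficiently large integer.

Case (a): Add $\pm\eta m^{1-s}x_1\sin(mt(y))$ to the density of (4.2). That density is at least $1/2$, so the result is a positive density. We have $\Xi=\pm\eta m^{1-s}x_1W_m(y)$, with $W_m$ as in Theorem (2.2). Integration by parts gives
$$W_m(y)=-\frac{\cos(mt)\sin t}{2m}+O(m^{-2}).$$
On $\mathcal Y_0$ the $j$th derivative of $W_m$ is $O(m^{j-1})$. Hence Lemma (4.1) applies.

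Since $\sin t\le|\cos mt|+|\cos(m+1)t|$, one of the integers $m=2k+m_0$ and $m=2k+m_0+1$ satisfies $|\cos(mt(q))|\ge\frac12\sin t(q)$. For this $m$, $|\delta|\ge c_0k^{-s}$.

The density of (4.2) is linear in $y$. By Lemma (2.1) with $D=1$, the families $F_+$ and $F_-$ give the same law to the ranking at every choice of $k$ levels. The records therefore have identical laws, whatever the value of $n$.

Case (b): Let $f_0$ be the density of (4.1). Put
$$g(y)=\sin m(y-y_q),\qquad a(x)=\eta m^{1-s}x_1,\qquad W(y|x)=\int_{-\infty}^yf_0(v|x)g(v)\,dv,$$
$$\zeta(x)=W(\infty|x)=-e^{-m^2/2}\sin m(y_q+\|x\|^2/2).$$
Take the densities $f_\pm=f_0(1\pm ag)/(1\pm a\zeta)$, for which
$$\Xi=\pm a(W-\zeta F_0)/(1\pm a\zeta).$$
By integration by parts, $W$ and its $x$-derivatives up to order $p$ are $O(1/m)$, uniformly in $y$. The same holds for $\zeta$. The derivatives of $W$ of order $j\ge1$ in $y$, and at most one in $x$, are $O(m^{j-1})$. Hence Lemma (4.1) applies. Since $W(y_q|0)=-\phi(y_q)/m+O(m^{-2})$, we have $|\delta|\ge c_0m^{-s}$ for $m\ge m_0$.

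Consider one step at any $k$ levels, and let $a_i$ and $\zeta_i$ be the values of $a$ and $\zeta$ there. Under $F_0$ the mean $\bar Y$ is normal with variance $1/k$, and it is independent of the vector $D=(Y_i-\bar Y)_{i\le k}$. Put
$$h_D(w)=\prod_{i=1}^k\bigl[1+a_i\sin\{m(D_i-y_q)+w\}\bigr].$$
For an event $A$ determined by $D$,
$$P_\pm(A)=E_0\{1_A\,h_D(m\bar Y+w_\pm)\}\Big/\prod_i(1\pm a_i\zeta_i),\qquad w_+=0,\quad w_-=\pi .$$

The trigonometric polynomial $h_D$ is nonnegative, so its Fourier coefficients satisfy $|\hat h_D(j)|\le\hat h_D(0)$. With $\epsilon=e^{-m^2/(2k)}$ we have $|E_0e^{ijm\bar Y}|=\epsilon^{j^2}$. For small $\epsilon$ it follows that
$$E_0\{h_D(m\bar Y+w_\pm)\mid D\}=\hat h_D(0)\{1+O(\epsilon)\}.$$
Also $\sum_i|a_i\zeta_i|\le k\epsilon^k\le\epsilon$, so the denominator is $1+O(\epsilon)$. Thus $P_+(A)=P_-(A)\{1+O(\epsilon)\}$, uniformly in $A$ and in the levels chosen.

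Coupling the two experiments step by step bounds the total variation between the records by $Cn\epsilon$. This is at most $1/2$ when $m$ is a sufficiently large constant multiple of $(k\log n)^{1/2}$.

Case (c): This is the standard construction of [4] and [13]. Let $\psi$ be smooth with compact support, with $|\psi|\le1$ and $\psi(x)=x_1$ near zero. Put $h=(nk)^{-1/(2p)}$ and
$$F_\pm(y|x)=\Phi\{y+\|x\|^2/2\pm\eta h^p\psi(x/h)\}.$$
Lemma (4.1) applies with $|\delta|=\eta\phi(y_q)h^{p-1}$. By the chain rule, the Kullback-Leibler divergence between the records is at most $nk(2\eta h^p)^2/2=2\eta^2$. Pinsker's inequality bounds the total variation by $\eta\le1/2$. ∎

### 4.3 The Minimax Rate

Write $\asymp$ for equality up to factors depending only on $d,q,p,s,L$.

**Corollary (4.1):** For the class of Definition (3.1), let $L\ge L_0$, $k\ge2$ and $n\ge8L^4\log k$. Then
$$r(n,k)\asymp(nk)^{-(p-1)/(2p)}+\{k\min(k,\log n)\}^{-s/2}. \tag{4.3}$$
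Moreover:

a. If $k\ge\log n$, the minimax error has the same order when numerical differences within each step are recorded.

b. Along a sequence of such pairs $(n,k)$, we have $r(n,k)=O\{(nk)^{-(p-1)/(2p)}\}$ if and only if $k\log(nk)/(nk)^{(p-1)/(ps)}$ is bounded away from zero.

*Proof:* Theorems (3.1) and (4.1) give (4.3). They also give (a), since the differences determine the ranking.

For (b), put $z=(nk)^{(p-1)/(ps)}$. By (4.3), the stated order holds exactly when $k\lambda/z$ is bounded away from zero. Necessity follows from $\lambda\le\log(nk)$. Sufficiency is clear when $k\ge z$. When $k<z$ we have $n\ge(nk)^{1/p}$, while $k$ is at least a constant multiple of $z/\log(nk)$. Hence $\lambda$ is at least a constant multiple of $\log(nk)$. ∎

Formula (4.3) shows how far steps can be traded for observations. While its first term dominates, only the total number of observations matters. Beyond that point, additional steps improve the error only logarithmically. Once $\log n$ exceeds $k$, they do not improve its order at all.

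There is no conflict with Johnson's convergence theorem. That theorem assumes that the expected sign points toward the target, and we make no such assumption.

## CHAPTER 5. TWO EXAMPLES

**Example 1:** Let $\alpha=\sin^2(\pi/8)\approx0.146$. Suppose one treatment gives a response uniform on $(0,\alpha)\cup(\frac12,1-\alpha)$, and another gives a response uniform on the rest of $(0,1)$. The first exceeds $\frac12$ with probability $0.707$, and the second with probability $0.293$.

This is the extremal pair of Theorem (2.1) for $k=2$ and $k=3$. No number of ranked pairs or triples reveals which treatment is which.

More generally, suppose the probabilities of exceeding the pooled median are $0.55$ and $0.45$. Since $\Delta_{13}\approx0.113$ and $\Delta_{14}\approx0.098$, the better median can always be identified exactly when $k\ge14$.

**Example 2:** Let $d=1$ and $Y(x)=-x^2/2+(1+x/4)\epsilon$, where $\epsilon$ has the standard Gumbel density $f$, with quantiles $z_u$. Then
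$$\gamma(u,x)=f(z_u)\,\frac{z_u/4-x}{1+x/4}.$$
The median is greatest at $\theta=z_{1/2}/4\approx0.092$.

The expected sign used by the signed process is $4c\int_0^1\gamma(u,x)\,du+o(c)$. Its leading term vanishes at $x=\int zf^2/(4\int f^2)\approx0.068$. Averaging more pairs on each step does not move this point.

For $q=1/2$ and any $p$ and $s$, the family belongs to $\mathcal F$ when $L$ is large enough. With $p=3$ and $s=4$, for instance, the ranked process finds $\theta$ with error of order $(nk)^{-1/3}$, using groups of order $(nk)^{1/6}/\log(nk)$.

## CHAPTER 6. SUMMARY AND SUGGESTIONS FOR FURTHER RESEARCH

### 6.1 Summary

When fresh responses are ranked in groups and stochastic ordering is not assumed, the group size limits what can be optimized. For two treatments, no fixed size decides a strictly monotone criterion in all cases, and the exact resolution for the median is $\Delta_k$. For the smooth class of Definition (3.1), under the conditions of Corollary (4.1), the minimax error for the maximizer of a quantile has the order (4.3). A K-W recursion based on a signed combination of order statistics attains it.

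### 6.2 Suggestions for Further Research

Our constants have not been optimized, and their dependence on the dimension has not been determined. The ranked process uses $n$, $p$, $s$ and $L$ in its definition, so a version that selects its own constants would be useful. It would also be of interest to find the rate when a few units can be kept from one step to the next as standards of comparison, since the lower bounds (a) and (b) of Theorem (4.1) do not cover such experiments.

## LIST OF REFERENCES

1. Carroll, R. J., and P. Hall. 1988. Optimal rates of convergence for deconvolving a density. J. Amer. Statist. Assoc. 83:1184-1186.

2. Chambers, C. P. 2009. An axiomatization of quantiles on the domain of distribution functions. Math. Finance. 19:335-342.

3. Chang, J., N. Duffield, H. Ni, and W. Xu. 2017. Signature inversion for monotone paths. Electron. Commun. Probab. 22.

4. Chen, H. 1988. Lower rate of convergence for locating a maximum of a function. Ann. Statist. 16:1330-1334.

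5. Chen, Q., K. Scheinberg, and Z. Xiong. 2026. First-order information from noisy comparison oracles. arXiv:2611.29941.

6. Derriennic, M. M. 1981. Sur l'approximation de fonctions intégrables sur [0,1] par des polynômes de Bernstein modifiés. J. Approx. Theory. 31:325-343.

7. Fabian, V. 1967. Stochastic approximation of minima with improved asymptotic speed. Ann. Math. Statist. 38:191-200.

8. Jamieson, K. G., R. D. Nowak, and B. Recht. 2012. Query complexity of derivative-free optimization. arXiv:1209.2434.

9. Johnson, M. A. 1969. On the Kiefer-Wolfowitz process and some of its modifications. Institute of Statistics Mimeo Series No. 644, University of North Carolina.

10. Kiefer, J., and J. Wolfowitz. 1952. Stochastic estimation of the maximum of a regression function. Ann. Math. Statist. 23:462-466.

11. Lumley, T., and D. L. Gillen. 2016. Characterising transitive two-sample tests. Statist. Probab. Lett. 109:118-123.

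12. Pasini, S., and G. S. Uhrig. 2010. Optimized dynamical decoupling for time-dependent Hamiltonians. J. Phys. A. 43:132001.

13. Polyak, B. T., and A. B. Tsybakov. 1990. Optimal order of accuracy of search algorithms in stochastic optimization. Problems Inform. Transmission. 26:126-133.

14. Rivkin, J., G. Valiant, and P. Valiant. 2025. A generalized trace reconstruction problem: recovering a string of probabilities. Proc. 57th ACM Symposium on Theory of Computing.

15. Saha, A., T. Koren, and Y. Mansour. 2022. Dueling convex optimization with general preferences. arXiv:2210.02562.

16. Steinhaus, H., and S. Trybuła. 1959. On a paradox in applied probabilities. Bull. Acad. Polon. Sci. 7:67-69.

17. Szörényi, B., R. Busa-Fekete, P. Weng, and E. Hüllermeier. 2015. Qualitative multi-armed bandits: a quantile-based approach. Proc. 32nd International Conference on Machine Learning.

18. Tian, K., W. Kong, and G. Valiant. 2017. Learning populations of parameters. Advances in Neural Information Processing Systems. 30.

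19. Uhrig, G. S. 2007. Keeping a quantum bit alive by optimized π-pulse sequences. Phys. Rev. Lett. 98:100504.

20. Vinayak, R. K., W. Kong, G. Valiant, and S. Kakade. 2019. Maximum likelihood estimation for learning populations of parameters. Proc. 36th International Conference on Machine Learning.

21. Wilde, D. J. 1964. Optimum seeking methods. Prentice-Hall, Englewood Cliffs, N. J.

22. Yang, W., and R.-B. Liu. 2008. Universality of Uhrig dynamical decoupling for suppressing qubit pure dephasing and relaxation. Phys. Rev. Lett. 101:180403.

23. Ye, H. 2025. Explicit and non-asymptotic query complexities of rank-based zeroth-order algorithm on stochastic smooth functions. arXiv:2512.19104.
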